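# Wide Inputs Break the Echo State Property: The Exact Range of Jaeger's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a large random tanh reservoir with spectral radius below one can fail to have the echo state property. Suppose the input matrix has rank at least $\alpha n$, where $n$ is the number of neurons and $\alpha>0$ is arbitrarily small. Then there is a $\delta>0$, independent of $n$, such that with high probability every spectral radius in $[1-\delta,1)$ admits a destabilizing periodic input. The input can have any prescribed amplitude bound, on which $\delta$ depends. For full-rank inputs of unrestricted amplitude, any spectral radius above $0.97$ is unsafe. Conversely, if the rank is a small enough fraction of $n$, the reservoir forgets all initial states exponentially fast under all inputs. Hence Jaeger's 2002 conjecture on random reservoirs holds if and only if the rank of the input matrix is $o(n)$.

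## 1 Introduction

Jaeger [1] introduced the *echo state property* (ESP): the state of a recurrent network should be determined by its input history. He gave two criteria for it.

- **Norm.** If the recurrent matrix has operator norm below one, the ESP holds for all inputs.
- **Radius.** If its spectral radius exceeds one, the ESP fails for the zero input.

The norm of a large iid matrix is about twice its spectral radius. The criteria therefore say nothing about spectral radii between $1/2$ and $1$, where reservoirs are commonly run. Jaeger [2] conjectured that the second criterion gives the true boundary for random reservoirs. That is, a matrix with iid uniform entries, rescaled to any fixed spectral radius below one, should have the ESP with probability tending to one.

Neither the criteria nor the conjecture restrict the input weights, and mean-field calculations suggest that inputs can only stabilize [6]. Yet a recurrent layer often has about as many inputs as neurons. So we ask:

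*How many inputs can a random reservoir take before its spectral radius stops guaranteeing echo states?*

**Our contributions.** We prove that any positive fraction of $n$ is too many (Theorem 6.1). The input matrix can be any matrix of that rank chosen independently of the reservoir. The destabilizing input consists of short, weak pulses separated by silence. Each pulse returns the state exactly to rest, while turning a perturbation toward a direction that the reservoir transiently amplifies.

We then prove that inputs of sublinear rank cannot destabilize the reservoir, whatever their amplitude (Theorem 6.2). The two theorems determine exactly when the conjecture is true (Corollary 6.3).

## 2 Background

The network is
$$x_t=\tanh(\lambda Wx_{t-1}+b_t),\qquad b_t=Uu_t,\qquad W=X/\sqrt n. \tag{1}$$
The entries of $X\in\mathbb R^{n\times n}$ are iid and sub-Gaussian, with mean zero, variance one and a bounded density. This includes Gaussian and uniform weights. The input matrix $U$ is independent of $X$, so we treat it as deterministic. We call $b_t$ the *drive*. It lies in $E=\operatorname{range}U$.

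The spectral radius $\rho(W)$ tends to $1$ in probability. Rescaling to spectral radius $\rho$ means taking $\lambda=\rho/\rho(W)$.

The network has the ESP for a set of drives if every sequence $(b_t)_{t\le0}$ from that set admits only one solution $(x_t)_{t\le0}$ of (1). Along a solution with preactivations $h_t$, the Jacobian from time $0$ to time $N$ is
$$D_NR\cdots D_1R,\qquad R=\lambda W,\qquad D_t=\operatorname{diag}(1-\tanh^2h_t).$$

**Notation.** For $x,y\in\mathbb R^n$ we use the normalized quantities $\langle x,y\rangle=x^\top y/n$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_1=\sum_i|x_i|/n$. The norm $\|x\|_\infty$ is the usual one, and $\odot$ is the entrywise product. Matrices carry the operator norm. "Whp" means with probability tending to one, uniformly in $E$. The standard facts we cite are stated in Appendix A.

## 3 Related Works

Buehner and Young [3] improved the norm criterion by diagonal scaling. Yildiz, Jaeger and Kiebel [4] constructed particular matrices with spectral radius below one and no ESP. Their examples do not decide what happens for a typical large matrix.

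The closest work on random reservoirs is that of Zhang, Miller and Wang [5]. They show that a *fixed* pair of states is contracted with high probability when $\rho<1$. Wainrib and Galtier [6] observe that this does not give the ESP, which concerns all pairs at once, and that the norm criterion reaches only $\rho<1/2$. Mean-field and kernel analyses [6–8] describe inputs and initial states chosen independently of $W$. Both of our theorems concern inputs and states that may depend on $W$.

Our proofs borrow several ideas. Lemma B.4 is in the spirit of no-gaps delocalization [12]. Lemma B.6 is a dynamical form of Kashin's representation [13], and Lemma B.7 uses Graves's iteration [14]. The count in Lemma C.1 resembles entropy inequalities for random regular graphs [15]. The corrected trajectory in Appendix C.3 adapts the idea of determining modes [16].

## 4 Warmup: Inputs of Full Rank

When $E=\mathbb R^n$, the drive can set each $D_t$ to any diagonal matrix with entries in $(0,1]$. The mechanism is then short and gives an explicit number.

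**Proposition 4.1.** *Let $E=\mathbb R^n$ and let the weights be Gaussian or uniform. Whp, for every $\lambda\ge0.97$, the ESP fails for some periodic drive.*

*Proof.* Put $A=W^{12}$, and let $m_j$ be the moments of the law in Fact A.2 for $T=12$. Since $m_{j+1}/m_j\to13^{13}/12^{12}>5.8^2$, we can fix $p$ with $m_{2p+1}/m_{2p}>5.8^2$.

All diagonal entries of $(A^\top A)^j$ and $(AA^\top)^j$ converge uniformly to $m_j$ in probability. Indeed, each is a Lipschitz function of $W$ on $\{\|W\|\le B\}$, with $B$ from Fact A.1, and the weights are Lipschitz images of Gaussians. So each entry concentrates around its median at an exponential rate. The entries have the same law, and their average tends to $m_j$.

Let $y_j$ be the rows of $(A^\top A)^p$, scaled by a common factor so that the longest has Euclidean length one. Whp, $\sum_jA_{ij}y_j$ has length at least $5.8$ for every $i$. Choose $z_i$ of length at most one with $\sum_jA_{ij}\,z_i\cdot y_j=5.8$. By Fact A.6 there are random sign vectors $\sigma,\tau$ such that
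$$\mathbb E[\operatorname{diag}(\sigma)A\operatorname{diag}(\tau)]\,\mathbf 1=(5.8/1.8)\,\mathbf 1.$$
Multiplying $N$ independent copies, we find diagonal sign matrices with $\|S_NA\cdots S_1A\|\ge(5.8/1.8)^N$. Each $S_i$ is a difference of two diagonal $0/1$ matrices. Expanding gives such matrices $P_i$ with $\|P_NA\cdots P_1A\|\ge(5.8/3.6)^N$.

As $0.97^{12}\cdot5.8/3.6>1.1$, Fact A.5 gives a product of matrices $P_iR^{12}$ with spectral radius above one. This remains true if the zeros in the $P_i$ are replaced by small positive numbers. Choose periodic $h_t$ realizing these diagonals, and put $b_t=h_t-R\tanh h_{t-1}$. Fact A.7 finishes the proof. ∎

## 5 Any Input Rank? The Obstacles and the Plan

**Q1: Can a subspace of drives excite the reservoir without damping it?** Activity lowers the slopes in $D_t$, and near $\rho=1$ it lingers for a long time.

**Q2: Is a weak pulse enough?** The warmup changed every slope by a constant amount, and chose them separately.

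**Q3: Why can a few inputs not do the same?** Even with no input, the initial state has $n$ coordinates that can be tailored to $W$.

**A1: Yes.** With $\alpha n$ inputs, the state can be brought exactly back to zero in a bounded number of steps, with every neuron staying nearly linear (Lemmas B.6 and B.7).

**A2: Yes.** A pulse can move a fixed fraction $\varepsilon$ of any non-decaying perturbation into any non-decaying adjoint direction (Proposition B.8). Some such direction is amplified by a factor of order $\sqrt T$ within $T$ silent steps. It suffices to have $\varepsilon\sqrt T\gg1$ and $1-\lambda\ll1/T$.

**A3: Tailoring does not survive.** Vectors that can be reconstructed from their own images under $W$ are stretched no more than independent vectors are (Lemma C.1). When there are few inputs, every long trajectory contains a segment of this kind.

## 6 The Threshold

**Theorem 6.1 (Instability).** *For all $\alpha\in(0,1]$ and $a>0$ there is a $\delta>0$ with the following property. If $\dim E\ge\alpha n$, then whp, for every $\lambda\in[1-\delta,2]$, there is a periodic drive $b_t\in E$ with $\|b_t\|\le a$ for which (1) has two distinct solutions on $t\le0$. One of them is periodic, and its Jacobian grows exponentially in time.*

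**Theorem 6.2 (Stability).** *For all $0<g<\gamma<1$ there are $\alpha,c,C>0$ with the following property. If $\dim E\le\alpha n$, then with probability at least $1-Ce^{-cn}$,*
$$\|x_t-x_t'\|\le C\gamma^t\|x_0-x_0'\|$$
*for all $\lambda\in[0,g]$, all sequences of drives in $E$, all $x_0,x_0'\in\mathbb R^n$ and all $t\ge0$.*

The constants also depend on the law of the weights.

**Corollary 6.3.** *Fix input matrices $U_n$ and $a\in(0,\infty]$, and allow all drives in $E$ with $\|b\|\le a$. The following are equivalent.*

1. *For every $\rho\in(0,1)$, the reservoir rescaled to spectral radius $\rho$ has the ESP with probability tending to one.*
2. *$\operatorname{rank}U_n=o(n)$.*

*Proof.* The gain $\lambda=\rho/\rho(W)$ tends to $\rho$ in probability. If (2) holds, apply Theorem 6.2 with $g\in(\rho,1)$. Two left-infinite solutions lie in $[-1,1]^n$, so at any time their distance is at most $2C\gamma^t$ for every $t$. Hence they coincide.

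If (2) fails, then $\operatorname{rank}U_n\ge\alpha n$ along a subsequence, for some $\alpha>0$. For $\rho\in(1-\delta,1)$, Theorem 6.1 sends the probability of the ESP to zero along that subsequence. ∎

**Remark 6.4.** The destabilizing input depends on $W$, as the definition of the ESP permits. We make no claim that typical inputs destabilize. We also do not determine the sharp relation between $\alpha$ and $\delta$.

**Guide to the appendix.** Appendix A lists the cited facts. Appendices B and C prove Theorems 6.1 and 6.2, and can be read independently.

## 7 Conclusion

The spectral radius rule for iid reservoirs is correct at every $\rho<1$ precisely when the input has sublinear rank. Wider inputs can repeatedly exploit the transient amplification of the recurrent matrix, producing exploding gradients and a dependence on the initial state that never disappears. A scaled orthogonal matrix has no such amplification and remains safe by the norm criterion. Finding the critical spectral radius as a function of $\alpha$ remains open.

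## A Theoretical Tools

**Fact A.1** [9, 10]. There is a constant $B\ge2$ with $\mathbb P(\|W\|>B)\le2e^{-n}$. Also, $\rho(W)\to1$ in probability.

We work on the event $\|W\|\le B$ throughout.

**Fact A.2** [17]. For fixed $T$, the empirical law of the squared singular values of $W^T$ converges in probability to the Fuss–Catalan law, whose support is $[0,(T+1)^{T+1}/T^T]$. In particular, $\|W^T\|\ge\sqrt T$ whp.

Convergence of the expected law suffices here. Resampling a row changes $W^T$ by rank at most $T$, so the bounded differences inequality applies.

**Fact A.3** [11]. The orthogonal projection of a row of $X$ onto a fixed $r$-dimensional subspace has density at most $C^r$.

**Fact A.4** (Hanson–Wright [9]). If $z$ has iid entries distributed as $X_{11}$, then
$$\mathbb P(z^\top Qz-\operatorname{tr}Q>t)\le2\exp\big(-c\min(t^2/\|Q\|_{\rm HS}^2,\ t/\|Q\|)\big).$$

**Fact A.5** (Berger–Wang [18]). Suppose a bounded set of matrices has, for some $\kappa>1$ and every $N$, a product of length $N$ with norm at least $\kappa^N$. Then some finite product has spectral radius above one.

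**Fact A.6** (Grothendieck–Krivine [19]). For finitely many Euclidean vectors $z_i,y_j$ of length at most one, there are random signs with $z_i\cdot y_j=1.8\,\mathbb E\sigma_i\tau_j$.

**Fact A.7.** Suppose a periodic drive has a periodic solution whose Jacobian over one period has spectral radius above one. Then the drive has a second solution on $t\le0$.

Indeed, $W$ is almost surely invertible, so the period map is a local diffeomorphism. The unstable manifold theorem [20] gives another point whose backward orbit converges to the fixed point.

## B Proof of the Instability Theorem

**Proof organization.** We first prove geometric facts that hold for all vectors simultaneously. We use them to build pulses, and then chain the pulses together.

Constants never depend on $n$ or $E$. In proofs with a small parameter $\eta$, constants $C,c$ do not depend on $\eta$. The letter $M$ stands for either $W$ or $W^\top$. A vector is *$\beta$-sparse* if it has at most $\beta n$ nonzero entries. By Markov's inequality,
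$$\text{every }y\text{ is within }\|y\|_1/\beta\text{ of a }\beta\text{-sparse vector in }\|\cdot\|_\infty. \tag{2}$$

### B.1 Counting Dimensions

For $V=(v_1,\dots,v_j)$, let $\sigma_i$ be the singular values of $V/\sqrt n$, and put
$$\operatorname{vol}(V)=\sum_i\log\max(1,\sigma_i/\eta).$$

**Lemma B.1.** *For fixed $V$ and $y_1,\dots,y_j$,*
$$\mathbb P\big(\max_i\|Mv_i-y_i\|\le A\eta\big)\le C^ne^{-n\operatorname{vol}(V)},\qquad C=C(A,j).$$

*Proof.* Rotate the columns of $V$ into $\sigma_iq_i$ with $q_i$ orthonormal, and keep the $r$ columns with $\sigma_i>\eta$. By Fact A.3 and independence of the rows, $(Mq_i)_{i\le r}$ has density at most $C^{rn}$. The event confines each $Mq_i$ to a ball of volume at most $(C\eta/\sigma_i)^n$. ∎

**Lemma B.2.** *For $\theta>0$ there is a $c>0$ such that the following holds. Given at most $4^n$ deterministic pairs of subspaces with $\dim F+\dim F'\le(1-\theta)n$, whp $\operatorname{dist}(Mv,F')\ge c\|v\|$ for every pair and every $v\in F$.*

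*Proof.* Suppose $\|v\|=1$ and $\|Mv-y\|\le\eta$ with $y\in F'$. Then $\|y\|\le B+1$. The possible $(v,y)$ have an $\eta$-net of size $4^n(C/\eta)^{(1-\theta)n}$. Each net point satisfies the corresponding inequality with probability at most $(C\eta)^n$. Take $\eta$ small. ∎

The next lemma says that a trajectory cannot stay in a subspace of proportional codimension, even with sparse help.

**Lemma B.3.** *For $\theta\in(0,1]$ there are $k\ge2$ and $\beta\in(0,\theta/4]$ such that the following holds for every small enough fixed $\eta$. Given at most $2^n$ deterministic subspaces $F$ of dimension at most $(1-\theta)n$, whp each has this property. If $v_1,\dots,v_{k+1}\in F$ have norm at most one, and*
$$\|v_{i+1}-Mv_i-\xi_i\|\le\eta\qquad(i\le k)$$
*for some $\beta$-sparse $\xi_i$, then $\|v_1\|\le\sqrt\eta$.*

*Proof.* Choose $k$ with $(1+\theta/2)^k>4(k+1)$. Put $\beta=\theta/(8k)$, $L=\log(1/\eta)$ and $V_j=(v_1,\dots,v_j)$.

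Suppose $\|v_1\|>\sqrt\eta$. The numbers $\operatorname{vol}(V_j)$ are nondecreasing and lie between $L/2$ and $2(k+1)L$. Hence some $j\le k$ satisfies
$$\operatorname{vol}(V_{j+1})\le(1+\theta/2)\operatorname{vol}(V_j).$$
Fix $F$, $j$ and $\omega=\lfloor\operatorname{vol}(V_j)\rfloor\ge L/2-1$.

To cover the possible $V_{j+1}$, write $V_{j+1}=YO^\top$. Here $O$ is orthogonal, and the columns of $Y$ lie in $F$ and have norms $\sigma_i$. Approximating $O$ and the $\sigma_i$ to accuracy $\eta$ takes a number of choices independent of $n$. The $i$th column then takes at most $(5\max(1,\sigma_i/\eta))^{(1-\theta)n}$ choices. So for large $n$ there is a $C\eta$-net of size $C^ne^{(1-\theta/2)n\omega}$. We take its points inside the set being covered.

The $\xi_i$ have norm at most $B+2$, so together they have an $\eta$-net of size $C^ne^{\beta kLn}$. By Lemma B.1, each combination of net points satisfies the first $j$ inequalities, with $C\eta$ in place of $\eta$, with probability at most $C^ne^{-n\omega}$. The total probability is at most
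$$C^n\exp\big(n(\beta kL-\theta\omega/2)\big)\le C^ne^{-n\theta L/8},$$
after enlarging $C$. This tends to zero for small $\eta$. ∎

**Lemma B.4.** *For $\beta\in(0,1)$ there are $k$ and $c>0$ such that the following holds whp. For every $v$ there is a polynomial $P$, of degree at most $k$ and with coefficients in $[-1,1]$, such that $|(P(M)v)_i|\ge c\|v\|$ for all but $\beta n$ indices $i$.*

*Proof.* Let $\|v\|=1$. Apply Lemma B.3 to coordinate subspaces, with $\theta=\beta/2$. Let $S$ be the set of $i$ such that $|(M^jv)_i|\le\eta$ for all $0\le j\le k$.

Suppose $|S|\ge\theta n$. Let $v_{j+1}$ be $B^{-k}M^jv$ with its entries in $S$ set to zero. These vectors satisfy the hypotheses of Lemma B.3 with $\xi_i=0$. But $\|v_1\|\ge B^{-k}(1-\eta)>\sqrt\eta$ for small $\eta$, a contradiction.

Thus $|S|<\theta n$. Choose the coefficients of $P$ independently and uniformly. For $i\notin S$, the probability that $|(P(M)v)_i|<\theta\eta$ is at most $\theta$. Some choice therefore has at most $\theta n$ such indices. ∎

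From now on $\dim E\ge\alpha n$.

**Lemma B.5.** *There are constants $k$, $\beta>0$ and deterministic $p^1,\dots,p^k\in E\cap[-1,1]^n$ with the following property. For every $A\ge1$ there is a $c>0$ such that, whp, whenever $\|w\|_1\le A$ and $|w_i|\ge1/A$ for all but $\beta n$ indices, there are $j$ and $q\in[-1,1]^n$ with*
$$Wq\in E,\qquad\langle w,p^j\odot q\rangle\ge c.$$

*Proof.* Take $k\ge4/\alpha$ and $(2k+2)\beta\le\alpha/(8k)$. Let $p^j$ be an extreme point of
$$[-1,1]^n\cap E\cap\{p^1,\dots,p^{j-1}\}^\perp.$$
It has at least $\alpha n-k\ge\alpha n/2$ entries equal to $\pm1$. If $\sum_ju_j^2=1$, then $\sum_ju_jp^j$ has squared norm at least $\alpha/2$ and entries bounded by $\sqrt k$. Therefore
$$\Big|\sum_ju_jp^j_i\Big|\ge\sqrt\alpha/2\quad\text{for at least }\alpha n/(4k)\text{ indices }i. \tag{3}$$

Suppose the claim fails for some $w$ with $c=\beta\eta$. The orthogonal complement of $\{q:Wq\in E\}$ is $W^\top E^\perp$. By duality there are $\psi^j\in E^\perp$ with $\|w\odot p^j-W^\top\psi^j\|_1\le\beta\eta$. Let $\bar w$ be $w$ with its entries of magnitude above $A/\beta$ set to zero. By (2),
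$$\|W^\top\psi^j-\bar w\odot p^j-\xi^j\|\le\eta\qquad(j\le k) \tag{4}$$
for some $2\beta$-sparse $\xi^j$. Lemma B.2, with $F=E^\perp$ and $F'$ a coordinate subspace, gives $\|\psi^j\|\le C$. Hence also $\|\xi^j\|\le C$.

At least $\alpha n/(8k)$ of the indices in (3) avoid the supports of all the $\xi^j$ and have $|\bar w_i|\ge1/A$. For small $\eta$, (4) and $\|W\|\le B$ therefore give $\|\sum_ju_j\psi^j\|\ge c'>0$. So $\operatorname{vol}(\psi^1,\dots,\psi^k)\ge k\log(c'/\eta)$.

The triples $(\psi,\bar w,\xi)$ with these bounds have an $\eta$-net of size $C^n\eta^{-n((1-\alpha)k+1+2\beta k)}$. By Lemma B.1, each net point satisfies (4) up to $C\eta$ with probability at most $C^n\eta^{nk}$. The product is at most $C^n\eta^n$, which tends to zero for small $\eta$. ∎

### B.2 Returning Exactly to Rest

All remaining statements hold simultaneously for $\lambda\in[1/2,2]$. Recall that $R=\lambda W$.

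**Lemma B.6 (Steering).** *There is an $m\ge2$ such that the following holds whp for each fixed $N\ge m$. For all $r_1,\dots,r_N$ with $r_1=0$, there are $h_0,\dots,h_N$ with $h_0=h_N=0$ and*
$$h_t-Rh_{t-1}-r_t\in E,\qquad\max_t\|h_t\|_\infty\le C_N\max_t\|r_t\|.$$

*Proof.* Rescaling $h_t$ and $r_t$ by $\lambda^t$ reduces to $\lambda=1$. Let $\Pi$ project onto $E^\perp$. Consider the image of $\{\max_t\|h_t\|_\infty\le1\}$ under $h\mapsto(\Pi(h_t-Wh_{t-1}))_{t\le N}$. Its support function at $\psi\in(E^\perp)^N$ is
$$\Sigma(\psi)=\sum_{t=1}^{N-1}\|\psi_t-W^\top\psi_{t+1}\|_1.$$
By convex separation, it suffices to show $\Sigma(\psi)\ge c\max_{t\ge2}\|\psi_t\|$.

Take $k,\beta$ from Lemma B.3 with $\theta=\alpha$, and put $m=k+2$. Suppose that the maximum is one and $\Sigma(\psi)\le\beta\eta$. By (2),
$$\|\psi_t-W^\top\psi_{t+1}-\xi_t\|\le\eta$$
for some $\beta$-sparse $\xi_t$. Lemma B.3, applied to $\psi_N,\dots,\psi_{N-k}$, gives $\|\psi_N\|\le\sqrt\eta$.

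Now suppose $t\ge2$ and $\|\psi_{t+1}\|\le\epsilon$, where $\epsilon\ge\eta$. Then $\|\psi_t-\xi_t\|\le C\epsilon$. So $W^\top\xi_t$ is within $C\epsilon$ of $\psi_{t-1}-\xi_{t-1}$. This vector lies in the sum of $E^\perp$ and a coordinate subspace of dimension at most $\beta n$. Lemma B.2 with $\theta=\alpha/2$ gives $\|\xi_t\|\le C\epsilon$, and hence $\|\psi_t\|\le C\epsilon$.

Descending in $t$ gives $\max_{t\ge2}\|\psi_t\|\le C^N\sqrt\eta$. This is a contradiction for small $\eta$. ∎

A *loop* of length $N$ is a sequence of preactivations with $h_0=h_N=0$ and drives $b_t=h_t-R\tanh h_{t-1}\in E$. It is *admissible* if all $\|b_t\|\le a$. Concatenating loops multiplies their Jacobians, and the zero loop has Jacobian $R^N$. A *linear loop* is defined in the same way, with $\tanh$ replaced by the identity.

**Lemma B.7.** *Fix $N\ge m$ and $A$. Whp, for every linear loop $g$ of length $N$ with $\max_t\|g_t\|_\infty\le A$, and every $s\le s_0(N,A,a)$, there is an admissible loop with Jacobian*
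$$R^N-s^2\sum_tR^{N-t}\operatorname{diag}(g_t\odot g_t)R^t+O(s^4). \tag{5}$$
*The error is in operator norm, uniformly in $n$.*

*Proof.* Put $\chi(z)=\tanh z-z$, so that $|\chi'(z)|\le z^2$. Start with $h^{(-1)}=0$ and $h^{(0)}=sg$. Define $h^{(i+1)}-h^{(i)}$ by Lemma B.6, with
$$r_t=R\big(\chi(h^{(i)}_{t-1})-\chi(h^{(i-1)}_{t-1})\big).$$
By induction, $h^{(i+1)}_t-Rh^{(i+1)}_{t-1}-R\chi(h^{(i)}_{t-1})\in E$.

The first increment has sup norm $O(s^3)$. While the iterates are bounded by $2As$, each later increment is at most $Cs^2$ times the previous one. For small $s$, the iterates therefore converge to a loop $h$ with $\|h_t-sg_t\|_\infty=O(s^3)$. Its drives have norm $O(s)\le a$. Finally, $D_t=I-s^2\operatorname{diag}(g_t\odot g_t)+O(s^4)$, which gives (5). ∎

### B.3 Redirecting a Perturbation

Put $d=m+1$.

**Proposition B.8.** *There are $\varepsilon\in(0,1)$ and $N_0$ such that the following holds whp. For all unit vectors $e,l$ with $\|R^de\|\ge1$ and $\|(R^\top)^dl\|\ge1$, some admissible loop of length at most $N_0$ has a Jacobian $J$ with $|\langle l,Je\rangle|\ge\varepsilon$.*

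*Proof.* Take $\beta$ from Lemma B.5. Apply Lemma B.4, with $\beta/2$, to $R^de$ and to $(R^\top)^dl$. This gives polynomials $P_1,P_2$ of bounded degree such that
$$w=\big(R^dP_1(W)e\big)\odot\big((R^\top)^dP_2(W^\top)l\big)$$
satisfies the hypotheses of Lemma B.5 for a constant $A$. We obtain $p=p^j$ and $q$ with $\langle w,p\odot q\rangle\ge c_1$.

We build two bounded linear loops on $[0,2d]$ that overlap only at time $d$.

*A loop ending with $q$.* Apply Lemma B.6 on $[0,d]$, with $r_d=-q$ as the only nonzero residual. Replace the final zero by $q$, and extend by zero. Since $Rq\in E$, the result is a linear loop $g^-$. It has $g^-_d=q$ and vanishes after time $d$.

*A loop starting near $p$.* Let $y$ be $\lambda$ times the entrywise truncation of $Wp$ to $[-H,H]$. The $p^j$ are deterministic, so each $Wp^j$ has iid entries with bounded fourth moment. By Chebyshev's inequality, $\|Rp-y\|\le C/H$ whp. Add the following three sequences, each extended by zero:

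1. the sequence equal to $p$ at time $d$ and $y$ at time $d+1$;
2. the solution from Lemma B.6 on $[d,2d]$, with sole residual $Ry$ at time $d+2$;
3. the solution from Lemma B.6 on $[d-1,2d]$, with sole residual $Rp-y$ at time $d+1$.

The last two sequences cancel the defects of the first modulo $E$. So the sum is a linear loop $g^+$ that vanishes before time $d$. Only the third sequence alters $p$ at time $d$, so $\|g^+_d-p\|_\infty\le C/H$. Fix $H$ large enough that $\langle w,g^+_d\odot q\rangle\ge c_1/2$.

Let $J_\pm$ be the Jacobians given by Lemma B.7 for $g^+\pm g^-$. The squares of these two loops agree except at time $d$. Hence
$$J_+-J_-=-4s^2R^d\operatorname{diag}(g^+_d\odot q)R^d+O(s^4).$$
For a small constant $s$, it follows that
$$\big|\langle P_2(W^\top)l,\ (J_+-J_-)P_1(W)e\rangle\big|\ge c_1s^2.$$
Expand the polynomials. One of boundedly many terms satisfies $|\langle l,R^jJ_\pm R^ie\rangle|\ge\varepsilon$, for a constant $\varepsilon$. The matrix $R^jJ_\pm R^i$ is the Jacobian of an admissible loop padded with zeros. ∎

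### B.4 Chaining the Pulses

Put $\Gamma=(2B)^d$. We use the following observation twice. Suppose $\|A\|\le\Gamma$ and $\|y\|<G\le\|A^jy\|$. Let $z=A^iy$, with $i<j$, be the iterate just before the norm first reaches $G$. Then
$$\|Az\|\ge\|z\|\ge G/\Gamma. \tag{6}$$

Set $G_2=2\Gamma+(2B)^{N_0}$ and $G_1=\Gamma G_2/\varepsilon$. Choose a multiple $T$ of $d$ with $\sqrt T\ge2G_1$, and $\delta>0$ with $(1-\delta)^T\ge1/2$. By Fact A.2, whp $\|R^T\|\ge G_1$ for all $\lambda\in[1-\delta,2]$.

Take a unit $l_0$ with $\|(R^\top)^Tl_0\|\ge G_1$. Apply (6) with $A=(R^\top)^d$ to get $z=(R^\top)^{id}l_0$. Then $l=z/\|z\|$ satisfies the hypothesis of Proposition B.8.

Call $e\ne0$ *good* if $\|R^de\|\ge\|e\|$. Good vectors exist because $\|R^T\|>1$. For a good unit vector $e$, take $J$ from Proposition B.8. Then $\|Je\|<G_2$, while
$$\|R^{id}Je\|\ge|\langle z,Je\rangle|\ge\varepsilon G_1/\Gamma=G_2.$$
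By (6) with $A=R^d$, some $R^{i'd}Je$ with $i'<i$ is good and has norm at least $2$.

Thus an admissible loop of length at most $N_0+T$ takes any good vector to a good vector at least twice as long. The Jacobians of such loops form a bounded set, with products of length $N$ and norm at least $2^N$. By Fact A.5, some concatenation has a Jacobian with spectral radius above one. Repeat it periodically and apply Fact A.7. This proves Theorem 6.1. ∎

## C Proof of the Stability Theorem

**Proof organization.** We show that a randomized procedure can rarely find vectors stretched by $W$, even when it receives one answer in advance that it must later account for. We then show that a poorly contracting trajectory would let such a procedure succeed too often.

Notation here is independent of Appendix B. A *control* is a pair $c=(\lambda,b)\in[0,g]\times E$. Put $f_c(h)=\tanh(\lambda h+b)$ and $F_c(x)=f_c(Wx)$. Entrywise, $|f_c'|\le g$ and $|f_c''|\le1$. An *orbit* satisfies $x_{t+1}=F_{c_t}(x_t)$ with $x_0\in[-1,1]^n$. A set of matrices is *rare* if it is contained in an event of probability at most $Ce^{-cn}$.

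### C.1 Closed Runs

Fix constants $r,\zeta,R_0$, and let $\Lambda=\{v\in\zeta\mathbb Z^n:\|v\|\le R_0\}$. A *procedure* has a random seed independent of $W$.

A run begins with an *opening* $v_1\in\Lambda$. The procedure sees $Wv_1$ but not $v_1$. It then chooses queries $v_2,\dots,v_r\in\Lambda$ one at a time, receives each answer $Wv_j$, and outputs a vector. Its choices are measurable functions of the seed and the answers so far.

The run is *closed* if the output equals $v_1$. It is *$(k,\epsilon)$-stretching* if some $k$ of its queries, with Gram matrix $G$, satisfy
$$\sum\big(\|Wv_j\|^2-\|v_j\|^2\big)>\epsilon k\|G\|. \tag{7}$$
A goal is achieved *at cost $\kappa$* if it has probability at least $e^{-\kappa n}$ over the seed. Costs of successive steps add. Guessing an element of a known set of size $e^{\kappa n}$ costs $\kappa$.

**Lemma C.1.** *There is a $c_0\in(0,1]$, depending only on the weight law, such that the following holds for all fixed $k$ and $\epsilon\le1$. For any procedure, the set of $W$ for which some opening gives a closed, $(k,\epsilon)$-stretching run at cost $c_0\epsilon^2k/2$ is rare.*

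*Proof.* First take $k$ fixed vectors, and put $Q=\sum_jv_jv_j^\top/n$. The sum $\sum_j\|Wv_j\|^2$ is a quadratic form in $X$ with matrix $n^{-1}I\otimes Q$. This matrix has norm $\|G\|/n$ and squared Hilbert–Schmidt norm at most $k\|G\|^2/n$. By Fact A.4, (7) has probability at most $2e^{-c_0\epsilon^2kn}$.

Now fix the seed. The query matrix $V$ of a closed run satisfies $V=\Phi(WV)$, where $\Phi$ lists the output and then the later queries.

Say that two matrices in $\Lambda^r$ have the same *type* if they differ by a row permutation. For $V$ of type $\tau$, the law $\mu_\tau$ of $WV$ depends only on $\tau$. So does the set $\mathcal S_\tau$ of answer matrices that make the run stretching. The sets $\Phi^{-1}(V)$ are disjoint, so
$$\sum_{V\in\tau}\mathbb P\big(\Phi(WV)=V,\ WV\in\mathcal S_\tau\big)=\sum_{V\in\tau}\mu_\tau\big(\Phi^{-1}(V)\cap\mathcal S_\tau\big)\le2r^ke^{-c_0\epsilon^2kn}.$$

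There are only $e^{o(n)}$ types. Rows of Euclidean length at most $\log n$ take polylogarithmically many values, each with multiplicity at most $n$. There are $O(n/\log^2n)$ longer rows, each with $n^{O(1)}$ possible values.

Sum over types, average over the seed, and apply Markov's inequality in $W$. ∎

**Free guesses.** A step is *free* if its cost can be made arbitrarily small by taking $\alpha$ small and $n$ large, after all other constants are fixed. Guessing boundedly many indices is free. So is guessing boundedly many bounded scalars to fixed accuracy.

It is also free to guess a control, in the sense of approximating $f_c(h)$ and $f_c'(h)$ to fixed accuracy in $\|\cdot\|$, uniformly over $\|h\|\le BR_0$. To see this, note that all but a small fraction of the entries of $h$ are bounded, and that $\tanh$ and its derivative have limits at infinity. It therefore suffices to approximate $\lambda$ and to locate each $b_i$ relative to a fixed set of $p$ thresholds. These thresholds cut $E$ into at most
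$$\sum_{i\le\dim E}\binom{np}{i}\le(ep/\alpha)^{\alpha n}$$
cells, and we guess a representative of the correct one.

**Simulation.** Consider a computation of bounded length on bounded vectors, built from $W$, the maps $f_c$, bounded linear combinations, and bounded diagonal matrices. It is Lipschitz in its starting vectors and scalars, and in its diagonal matrices with respect to the operator norm. Given these data accurately enough, a procedure can reproduce the computation to any fixed accuracy, using free guesses and a small mesh $\zeta$. A query that would fall outside $\Lambda$ is replaced by zero.

**Lemma C.2 (Exact rounding).** *For $\nu,\kappa>0$ there is a $\nu'>0$ with the following property. Every $x\in[-1,1]^n$ has a rounding $s(x)$, with $\|s(x)-x\|_\infty\le\nu$, that a procedure can recover exactly at cost $\kappa$ from any $y$ with $\|y-x\|\le\nu'$.*

*Proof.* Consider the $p$ grids $\nu(\mathbb Z+j/p)$, $0\le j<p$. For one of them, at most $n/p$ entries of $x$ are at distance less than $\nu/(2p)$ from the grid. Let $s(x)$ be $x$ rounded down to that grid.

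For small $\nu'$, at most $n/p$ entries have $|y_i-x_i|\ge\nu/(2p)$. So the rounding of $y$ agrees with $s(x)$ outside $2n/p$ entries. Guess the grid, those entries and their values. The cost is below $\kappa$ for large $p$. ∎

### C.2 Following an Orbit at Small Cost

Write $\|A\|_F^2=\operatorname{tr}(A^\top A)/n$.

**Lemma C.3.** *Fix $T$. Outside a rare set, $\|D_TW\cdots D_1W\|_F^2\le2$ for all diagonal matrices with $\|D_t\|\le1$.*

*Proof.* Suppose the bound fails. Then some partial product $J=D_tW\cdots D_1W$, with $0\le t<T$, has $\|WJ\|_F^2-\|J\|_F^2\ge1/T$.

Let $e_i$ be the coordinate vectors, scaled to norm one. By averaging, for any fixed $k$ there are $k$ distinct indices for which the vectors $Je_i$ make the left side of (7) at least $k/T$. Their Gram matrix has norm at most $B^{2T}$.

Guess the entries of the $D_t$ accurately enough that this sum stays above $k/(2T)$. The accuracy, and hence the cost $\kappa_T$, does not depend on $k$. Guess $t$ and the indices, and simulate the products. The run is $(k,\epsilon)$-stretching with $\epsilon=1/(8TB^{2T})$. With opening and output both zero, it is closed. Choose $k$ with $c_0\epsilon^2k/2\ge\kappa_T+1$ and apply Lemma C.1. ∎

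**Lemma C.4 (Tracking).** *For every $\kappa>0$ there is a $\nu>0$ such that for every $\xi>0$ there is a $G$ with the following property. For each fixed $N$, outside a rare set and for every orbit, a procedure holding $y$ with $\|y-x_0\|\le\nu$ can approximate all of $x_G,\dots,x_N$ within $\xi$. The cost is $\kappa$, plus free guesses.*

*Proof.* Consider a block of $T$ steps starting at an orbit point $x$, and let $F$ be the composed map. Put $\eta_T=(g/B^2)^T/4$, and let $Z$ be a standard Gaussian vector.

*Noise contracts.* By Lemma C.3, the linear part of $F(x+\eta_TZ)-F(x)$ has root mean square norm at most $\sqrt2g^T\eta_T$. At step $t$, the linearized perturbation entering $f_c$ has Gaussian entries of variance at most $\eta_T^2B^{2t}$. By Taylor's theorem, the root mean square remainder obeys
$$\mathcal R_t\le B\mathcal R_{t-1}+\eta_T^2B^{2t}.$$
Thus $\mathcal R_T\le2\eta_T^2B^{2T}=g^T\eta_T/2$. By Markov's inequality, the set
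$$\mathcal A=\{z:\|z-x\|\le2\eta_T,\ \|F(z)-F(x)\|\le4g^T\eta_T\}$$
has probability at least $1/2$ under $\mathcal N(x,\eta_T^2I)$.

*Changing the center.* Suppose $\|y-x\|\le a_T\eta_T$, where $a_T=5B^2g^{T-2}$. The likelihood ratio between the Gaussians centered at $x$ and at $y$ has second moment at most $e^{na_T^2}$. By Cauchy–Schwarz,
$$\mathbb P(y+\eta_TZ\in\mathcal A)\ge e^{-na_T^2}/4.$$
The procedure samples $y+\eta_TZ$ and simulates $F$. At cost $a_T^2+o(1)$, it obtains $F(x)$ within $5g^T\eta_T=a_{T+1}\eta_{T+1}$.

*Iteration.* Use blocks of lengths $T_0,T_0+1,\dots$, where $\sum_{T\ge T_0}a_T^2<\kappa$, and put $\nu=a_{T_0}\eta_{T_0}$. States inside the block of length $T$ can be simulated from its starting approximation with error at most $2B^Ta_T\eta_T$. This tends to zero as $T$ grows, which determines $G$. ∎

### C.3 Every Orbit Contracts

**Constants.** Choose the following in order.

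1. Take $\theta=\sqrt{1+4\epsilon}$ with $0<\epsilon\le1$ and $g\theta<\gamma$. Put $\kappa=c_0\epsilon^2/10$.
2. Take an integer $p\ge2\log5/\kappa$, and $T$ with $\gamma^T\ge2\sqrt p\,(g\theta)^T$.
3. Take $\nu$ from Lemma C.4, and $k$ with $c_0\epsilon^2k/2\ge\log(2/\nu+2)+2$.
4. Take $\nu'$ from Lemma C.2, for accuracy $\nu/(4B)$ and cost $\kappa$. Take $m$ and $\sigma>0$ with $\max((g\theta)^m,B\sigma)\le\nu'/2$.
5. Take $\xi$ small enough for the simulations below. Their lengths and required accuracies depend only on the constants already chosen.
6. Take $G$ from Lemma C.4. Put $t_j=(k-j)(m+G+1)+G$ for $0\le j\le k$, and $N=t_0+T$.

Finally choose $r,R_0,\zeta$, and then $\alpha$, so that all free guesses together cost at most $\kappa$.

**Collecting stretched directions.** Fix an orbit. Process the windows $I_j=[t_j,t_j+m]$ in the order $j=1,\dots,k$, which is backward in time. On reaching $I_j$, we have orthonormal vectors $q_1,\dots,q_{j-1}$. Let $P$ project onto their span. Starting from $y_{t_j}=0$, define
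$$d_t=(I-P)(x_t-y_t),\qquad y_{t+1}=F_{c_t}\big(y_t+P(x_t-y_t)\big)$$
for $t_j\le t<t_j+m$.

The window *fails* if some $d_t$ has $\|d_t\|>\sigma$ and $\|Wd_t\|>\theta\|d_t\|$. In that case, put $q_j=d_t/\|d_t\|$ for the first such $t$, and continue with $I_{j+1}$.

Otherwise the window *succeeds*, and we stop. In a successful window,
$$\|x_{t+1}-y_{t+1}\|\le g\|Wd_t\|\le\max\big(g\theta\|x_t-y_t\|,\ B\sigma\big).$$
Hence at its last time $\tau=t_j+m$,
$$\|x_\tau-y_\tau\|\le\nu'/2. \tag{8}$$

The failure times, the coefficients $\langle q_i,x_t-y_t\rangle$ and the normalizers $1/\|d_t\|\le1/\sigma$ are free guesses. Given them, each $q_j$ can be simulated from $\xi$-approximations of the states in $I_1,\dots,I_j$. The endpoint $y_\tau$ of a successful window $I_j$ needs only the states in $I_1,\dots,I_{j-1}$, all of which come *after* time $\tau$.

**Some window succeeds.** Suppose all $k$ windows fail for some orbit. Use opening and output zero. Guess $x_0$ within $\nu$, at cost $\log(2/\nu+2)$. Track the orbit, then simulate and query $q_1,\dots,q_k$.

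The exact vectors have identity Gram matrix and make the left side of (7) exceed $4\epsilon k$. So accurate approximations are $(k,\epsilon)$-stretching. The total cost is at most $c_0\epsilon^2k/2$. By Lemma C.1, outside a rare set every orbit has a successful window.

**Closing the run.** Take an orbit with a successful window ending at $\tau$. As the opening $v_1$, use the rounding $s(x_\tau)$ from step 4, rounded further to $\Lambda$.

From $Wv_1$ and a guessed control, the procedure obtains $x_{\tau+1}$ within $\nu$. At cost $\kappa$, it then tracks all states from time $\tau+1+G=t_{j-1}$ to time $N$. From these it simulates $y_\tau$ within $\nu'/2$.

By (8) and Lemma C.2, it recovers $s(x_\tau)$, and hence $v_1$, at a further cost $\kappa$. The run is now closed, and the procedure holds $\xi$-approximations of $x_{t_0},\dots,x_{t_0+T}$.

**Bounding the Jacobian.** Let $J=D_TW\cdots D_1W$ be the Jacobian over $[t_0,t_0+T]$, where now $D_i=\operatorname{diag}f'_{c_t}(Wx_t)$ for $t=t_0+i-1$. Suppose $\|J\|>\gamma^T$.

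Split the coordinates into $p$ nearly equal blocks. On one block, $J$ has norm above $\gamma^T/\sqrt p$. A $1/2$-net of the unit sphere of that block therefore contains a vector $e$ with $\|Je\|>(g\theta)^T$. The nets have at most $p5^{\lceil n/p\rceil}$ points in total, so guessing $e$ costs at most $\kappa$.

Put $e_i=D_iW\cdots D_1We$, with $e_0=e$. Since $\|D_i\|\le g$, some $i<T$ has $\|We_i\|>\theta\|e_i\|$. Also $\|e_i\|\ge(g/B)^T$.

The procedure can approximate the diagonal of each $D_i$ in $\|\cdot\|$ from the tracked states. Lemma C.2, used $T$ times at cost $\kappa/T$ each, turns these into approximations of the $D_i$ in operator norm. It can therefore simulate and query $e_i$ accurately enough to make the run $(1,\epsilon)$-stretching.

Including free guesses, the total cost is at most $5\kappa=c_0\epsilon^2/2$. By Lemma C.1, outside a rare set, $\|J\|\le\gamma^T$ for every orbit.

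**All times.** Every trajectory enters $[-1,1]^n$ after one step, and a tail of an orbit is an orbit. So every block of $T$ steps starting at time $t_0+1$ or later has Jacobian norm at most $\gamma^T$. Each of the boundedly many remaining steps has Jacobian norm at most $B$. Hence $\|\partial x_t/\partial x_0\|\le C\gamma^t$ everywhere. Integrating along the segment from $x_0$ to $x_0'$ proves Theorem 6.2. ∎

## References

1. H. Jaeger. *The "echo state" approach to analysing and training recurrent neural networks.* GMD Report 148, 2001.
2. H. Jaeger. *A tutorial on training recurrent neural networks, covering BPPT, RTRL, EKF and the "echo state network" approach.* GMD Report 159, 2002.
3. M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Trans. Neural Netw.*, 2006.
4. I. Yildiz, H. Jaeger and S. Kiebel. Re-visiting the echo state property. *Neural Networks*, 2012.
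5. B. Zhang, D. Miller and Y. Wang. Nonlinear system modeling with random matrices: echo state networks revisited. *IEEE Trans. Neural Netw. Learn. Syst.*, 2012.
6. G. Wainrib and M. Galtier. A local echo state property through the largest Lyapunov exponent. *Neural Networks*, 2016.
7. M. Massar and S. Massar. Mean-field theory of echo state networks. *Phys. Rev. E*, 2013.
8. J. Dong, E. Börve, M. Rafayelyan and M. Unser. Asymptotic stability in reservoir computing. arXiv:2206.03854, 2022.
9. R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
10. Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.
11. M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
12. M. Rudelson and R. Vershynin. No-gaps delocalization for general random matrices. *GAFA*, 2016.
13. Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
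14. L. Graves. Some mapping theorems. *Duke Math. J.*, 1950.
15. Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Struct. Algorithms*, 2018.
16. C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 1967.
17. N. Alexeev, F. Götze and A. Tikhomirov. Asymptotic distribution of singular values of powers of random matrices. *Lith. Math. J.*, 2010.
18. M. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.
19. J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
20. M. Shub. *Global Stability of Dynamical Systems.* Springer, 1987.
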